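# Criticality, Boundedness and Convergence of an Augmented Lagrangian Method with a Sampled Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the sum of a smooth function and a nonconvex extended real-valued function composed with the mean of a random matrix. Greenstein and Hallak proved that the cluster points of their augmented Lagrangian method are critical, assuming bounded iterates, finite variance and $t^{2+\epsilon}$ samples by iteration $t$, or $t^{1+\epsilon}$ sub-Gaussian samples. We prove this conclusion for the same method under every sampling regime, including one sample per iteration, with only an $L\log\log L$ moment. We also answer their two questions on boundedness of the iterates and convergence of the whole sequence. Counterexamples show that both answers are sharp among polynomial regimes. For finite length of the trajectory, our condition on the regime is necessary and sufficient.

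## 1 Introduction

### 1.1 Problem Formulation

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x):=h(x)+P(Ax),\qquad A:=\mathbb E[M].\tag{P}$$

Here $h$ is twice continuously differentiable, $P:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.) with nonempty proximal sets, and $M$ is a random $n\times n$ matrix with invertible mean. The optimizer sees only i.i.d. copies $M^1,M^2,\dots$ of $M$. This is the model of Greenstein and Hallak [1], who reduce the case of a surjective mean to it.

Their *Iterative Sampling Alternating Directions* (ISAD) method has three steps in iteration $t$:

1. Average the first $\theta_t$ samples.
2. Make one alternating augmented Lagrangian (AL) update with this average in place of $A$.
3. Adapt the penalty.

The main result of [1], Theorem 3 there, assumes bounded iterates. It also requires either finite variance and $\theta_t=t^{2+\epsilon}$, or sub-Gaussian entries and $\theta_t=t^{1+\epsilon}$. It concludes that cluster points are almost surely (a.s.) critical. The paper leaves open both verifiable conditions for boundedness and convergence of the whole sequence. Its i.i.d. experiments use $\theta_t=t+1$, which its theorem does not cover.

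### 1.2 Literature Review

**Augmented Lagrangian literature.** For known $A$, the update in ISAD is the proximal ADMM of Li and Pong [2]. They proved criticality, boundedness under coercivity of $h$ or $P$, and convergence of the plain ADMM for semialgebraic data; see also [3, 4]. Our multiplier and descent estimates adapt those of [1, 2]. Bounding the AL from below through a nearby feasible point is a device used in [5].

**Estimated operators literature.** AL methods that learn a constraint parameter during the optimization are analyzed in [6] for convex programs. Sampled linear constraints with a smooth objective are treated in [7]. Neither allows a general l.s.c. function $P$, and we know of no guarantee for (P) stronger than that of [1]. Following an empirical objective by martingale methods is familiar from online dictionary learning [8]. Series of normalized partial sums, related to our Lemma 3, are studied in [9].

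**Inexact descent literature.** Arguments based on the Kurdyka–Łojasiewicz (KL) inequality can absorb errors by adding their tail sum to the Lyapunov function [10, 11]. In [10] this gives finite length for an inexact ADMM with semialgebraic data and errors $O(t^{-\alpha})$, $\alpha>1$. We use the same device, without requiring polynomial decay. Our use of a Sard property follows stochastic approximation theory; see [12].

### 1.3 Contribution

The algorithm is unchanged. We strengthen its guarantees in three ways.

- **Arbitrary sampling.** The conclusion of [1, Theorem 3] holds for every regime $\theta_t\to\infty$, under a moment condition weaker than any moment of order $p>1$ (Theorem 1). With finite variance and $\theta_t=t$, the residual after $N$ samples has the optimal order $N^{-1/2}$. For definable data, any consistent estimator suffices (Theorem 3).

- **Boundedness.** For Lipschitz $\nabla h$, we prove boundedness in two cases (Theorem 2). If $F$ grows quadratically, every regime works. If $h,P$ are bounded below and $F$ is coercive, finite variance and $\sum_t1/\theta_t<\infty$ suffice; this covers both regimes of [1]. With one new sample per iteration, no growth of order $p<2$ suffices (Proposition 1).

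- **Convergence of the whole sequence.** For definable data and finite variance, bounded runs have finite length if $\sum_t\theta_t^{-1/2}<\infty$ (Corollary 1). No other regime has this guarantee. For $\theta_t=\lceil t^\alpha\rceil$, convergence is guaranteed if and only if $\alpha>2$ (Proposition 2).

### 1.4 Notation and Basic Definitions

Vectors carry the Euclidean norm, and matrices the Frobenius norm and inner product. We write $\partial$ for the limiting subdifferential and $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$. A triple $(x,y,z)$ is a *KKT point* if

$$\nabla h(x)=A^Tz,\qquad -z\in\partial P(y),\qquad Ax=y.$$

Since $A$ is invertible, $x$ is then *critical*, that is, $0\in\partial F(x)$.

*Definable* means definable in one fixed o-minimal structure on the real field. Semialgebraic functions are an example. We use two facts about a proper l.s.c. definable function $H$.

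**(D1)** $H$ has finitely many critical values [13].

**(D2)** Suppose $H$ equals $H^*$ on a compact set $\Omega$ of critical points. Then there are $\varepsilon>0$ and a continuous concave $\varphi:[0,\varepsilon)\to[0,\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\varepsilon)$, such that
$$\varphi'(H(\omega)-H^*)\operatorname{dist}(0,\partial H(\omega))\ge1$$
whenever $\operatorname{dist}(\omega,\Omega)<\varepsilon$ and $0<H(\omega)-H^*<\varepsilon$. See [13, 14] and [15, Lemma 6].

## 2 Mathematical Ingredients

### 2.1 The sampling mechanism

**Definition 1 (Sampling regime).** A sampling regime is a deterministic nondecreasing sequence of positive integers $\theta_t\to\infty$, $t\ge1$.

We write

$$A_t=\frac1{\theta_t}\sum_{i\le\theta_t}M^i,\qquad\delta_t=A_t-A,\qquad\bar\delta_t=\sup_{k\ge t}\|\delta_k\|,\qquad\Delta_{t+1}=A_{t+1}-A_t.$$

Let $\sigma=\lambda_{\min}(A^TA)>0$ and $\sigma_t=\lambda_{\min}(A_t^TA_t)$. Let $\mathcal F_t$ be generated by $M^1,\dots,M^{\theta_t}$.

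**Assumption 1.** $\mathbb E\big[\|M\|\log\log(e^3+\|M\|)\big]<\infty$.

Some statements use the following stronger condition, which is in force throughout [1].

**Assumption 2.** $v:=\mathbb E\|M-A\|^2<\infty$.

### 2.2 The alternating augmented Lagrangian

> **Algorithm 1 (ISAD [1]).** Input: $x_0,z_0\in\mathbb R^n$, $\beta_0>0$ and a convex $\phi\in C^2$. For $t=0,1,\dots$:
>
> 1. Choose $y_{t+1}\in\operatorname{argmin}_y\{P(y)+\langle z_t,y\rangle+\frac{\beta_t}2\|A_{t+1}x_t-y\|^2\}$.
> 2. Choose a critical point $x_{t+1}$ of
> $$g_t(x)=h(x)-\langle z_t,A_{t+1}x\rangle+\tfrac{\beta_t}2\|A_{t+1}x-y_{t+1}\|^2+D_\phi(x,x_t).$$
> 3. Set $z_{t+1}=z_t-\beta_t(A_{t+1}x_{t+1}-y_{t+1})$.
> 4. Obtain $\beta_{t+1}>0$ from a penalty oracle.

As in [1], the steps are assumed to be well defined. Choices are made by measurable rules, so $w_t=(x_t,y_t,z_t)$ and $\beta_t$ are $\mathcal F_t$-measurable. A *run* is one realization of the algorithm, and it is *bounded* if $\{w_t\}$ is bounded. Put

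$$s_t=\|x_t-x_{t-1}\|,\qquad r_t=A_tx_t-y_t.$$

**Lemma 1.** Let $t\ge1$ and $\pi_t=-z_t-\beta_{t-1}A_t(x_t-x_{t-1})$. Then

$$A_t^Tz_t=\nabla h(x_t)+\nabla\phi(x_t)-\nabla\phi(x_{t-1}),\qquad\beta_{t-1}r_t=z_{t-1}-z_t,\tag{1}$$

$$P(y)\ge P(y_t)+\langle\pi_t,y-y_t\rangle-\tfrac{\beta_{t-1}}2\|y-y_t\|^2\quad\text{for all }y.\tag{2}$$

In particular, $P(y_t)<\infty$ and $\pi_t\in\partial P(y_t)$.

*Proof.* Steps 2 and 3 give (1). By Steps 1 and 3, $y_t$ minimizes $P(y)+\frac{\beta_{t-1}}2\|y-y_t-\pi_t/\beta_{t-1}\|^2$. Expanding the square gives (2). ∎

### 2.3 Penalty adaptation

**Definition 2 (Regular run).** A run is *regular* if $A_t\to A$ and there are finite constants $\beta>0$, $\mu,\nu\ge0$ and $\rho>8(\mu^2+\nu^2)/(\beta\sigma)$ such that, for all large $t$,

$$\beta_t=\beta,\qquad g_t(x_{t+1})\le g_t(x_t)-\tfrac\rho2s_{t+1}^2,$$

$$\|\nabla(h+\phi)(x_{t+1})-\nabla(h+\phi)(x_t)\|\le\mu s_{t+1},\qquad\|\nabla\phi(x_{t+1})-\nabla\phi(x_t)\|\le\nu s_{t+1}.$$

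The constants may depend on the run.

Every adaptive penalty oracle in the sense of [1] produces regular runs a.s., by its definition. Two implementations are given there, each with a parameter $\epsilon>0$.

*The general oracle.* Let $\mu_t$ and $\nu_t$ be the largest difference quotients of $\nabla(h+\phi)$ and $\nabla\phi$ between consecutive distinct iterates up to $x_{t+1}$, or zero if there are none. The oracle doubles $\beta_t$ if $s_{t+1}>0$, $\sigma_{t+1}>0$ and

$$\rho_t:=\frac{2(g_t(x_t)-g_t(x_{t+1}))}{s_{t+1}^2}\le\frac{32(\mu_t^2+\nu_t^2+\epsilon)}{\beta_t\sigma_{t+1}}.$$

Otherwise it keeps $\beta_t$.

*The bounded-Hessian oracle.* Here $\nabla h$ is $L$-Lipschitz with $L>0$, and $\phi=\frac L2\|\cdot\|^2-h$. Let $Q(b)=b(b+L)/(40L^2)$. The oracle keeps $\beta_t$ if $\sigma_{t+1}=0$ or $1+\epsilon/2<Q(\beta_t\sigma_{t+1})<1+2\epsilon$. Otherwise it resets the penalty so that $Q(\beta_{t+1}\sigma_{t+1})=1+\epsilon$.

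Neither oracle needs a rate for the estimator. The next lemma is essentially in [1], and Appendix A gives a short proof.

**Lemma 2.** Suppose $A_t\to A$. With the general oracle, every bounded run is regular. With the bounded-Hessian oracle, every run is regular and $\beta\sigma\ge4L$.

## 3 The Sampling Mechanism

The regimes of [1] are chosen to make $\sum_t\|\delta_t\|^2$ and $\sum_t\|\Delta_{t+1}\|$ finite. For $\theta_t=t$, both series typically diverge. We rely on cancellation among the increments instead. The proofs for this section are in Appendix B.

**Lemma 3.** Let Assumption 1 hold and let the regime be arbitrary. Then a.s. $A_t\to A$ and $\sum_t\|\Delta_{t+1}\|^2<\infty$. Moreover, if $G_t$ are $\mathcal F_t$-measurable random matrices, then $\sum_t\langle G_t,\Delta_{t+1}\rangle$ converges a.s. on the event $\{\sup_t\|G_t\|<\infty\}$.

For iterates not yet known to be bounded, we need weighted estimates. Write $\Delta_{t+1}=\xi_{t+1}+b_t$, where

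$$\xi_{t+1}=\frac1{\theta_{t+1}}\sum_{\theta_t<i\le\theta_{t+1}}(M^i-A),\qquad b_t=-\Big(1-\frac{\theta_t}{\theta_{t+1}}\Big)\delta_t.$$

Then $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$. Set $\Lambda_k=\sum_{t\ge k}\|b_t\|$.

**Lemma 4.** Under Assumption 2,

$$\mathbb E\bar\delta_t^2\le\frac{4v}{\theta_t},\qquad\mathbb E\Lambda_t^2\le\frac{4v}{\theta_t},\qquad\sum_{t\ge1}t\,\mathbb E\|\xi_{t+1}\|^2\le\sum_{t\ge1}t\,\mathbb E\|\Delta_{t+1}\|^2=v\sum_{t\ge1}\frac1{\theta_t}.$$

## 4 Meta Algorithm Analysis

On a fixed regular run, $C,C_0,C_1,\dots$ denote finite positive constants that may depend on the run but not on $t$. The value of $C$ may change between lines. Inequalities are asserted for $t\ge K$, with $K$ large enough; in particular $\sigma_t\ge3\sigma/4$. Define

$$\mathcal L(w;B)=h(x)+P(y)-\langle z,Bx-y\rangle+\tfrac\beta2\|Bx-y\|^2,$$

$$\kappa=\frac{4\nu^2}{\beta\sigma},\qquad c=\frac\rho2-\frac{4(\mu^2+\nu^2)}{\beta\sigma}>0,\qquad V_t=\mathcal L(w_t;A_t)+\kappa s_t^2.$$

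These quantities depend on the future of the run, so we use them only pathwise. The martingale arguments use

$$G_t=(\beta_tr_t-z_t)x_t^T,$$

which is defined on every run and is $\mathcal F_t$-measurable. The KKT residual of the true problem is

$$R_t=\|\nabla h(x_t)-A^Tz_t\|+\operatorname{dist}(-z_t,\partial P(y_t))+\|Ax_t-y_t\|.$$

On a regular run, Lemma 1 gives

$$R_t\le C\big(s_t+\|r_t\|+\|\delta_t\|(\|x_t\|+\|z_t\|)\big).\tag{3}$$

We begin with two auxiliary lemmas, neither of which assumes boundedness.

**Lemma 5 (Descent).** On a regular run,

$$\beta^2\|r_{t+1}\|^2=\|z_{t+1}-z_t\|^2\le\tfrac4\sigma\big(\mu^2s_{t+1}^2+\nu^2s_t^2+\|\Delta_{t+1}\|^2\|z_t\|^2\big),\tag{4}$$

$$V_{t+1}+cs_{t+1}^2\le\mathcal L(w_t;A_{t+1})+\kappa s_t^2+\tfrac4{\beta\sigma}\|\Delta_{t+1}\|^2\|z_t\|^2,\tag{5}$$

$$V_{t+1}+cs_{t+1}^2\le V_t+e_t,\qquad e_t:=\langle G_t,\Delta_{t+1}\rangle+C_0\|\Delta_{t+1}\|^2(\|x_t\|^2+\|z_t\|^2).\tag{6}$$

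*Proof.* By (1),

$$A_{t+1}^T(z_{t+1}-z_t)=[\nabla(h+\phi)(x_{t+1})-\nabla(h+\phi)(x_t)]-[\nabla\phi(x_t)-\nabla\phi(x_{t-1})]-\Delta_{t+1}^Tz_t.$$

The squared norm of the right side is at most three times the sum of the squared norms of its three terms. Since $\sigma_{t+1}\ge3\sigma/4$, (4) follows.

Now follow $\mathcal L(\cdot;A_{t+1})$ through one iteration. Step 1 does not increase it. Step 2 changes it by

$$g_t(x_{t+1})-g_t(x_t)-D_\phi(x_{t+1},x_t)\le-\tfrac\rho2s_{t+1}^2.$$

Step 3 adds $\|z_{t+1}-z_t\|^2/\beta$. Together with (4), this proves (5). Finally, (6) follows from

$$\mathcal L(w_t;A_{t+1})-\mathcal L(w_t;A_t)=\langle G_t,\Delta_{t+1}\rangle+\tfrac\beta2\|\Delta_{t+1}x_t\|^2.\qquad∎$$

**Lemma 6 (Limit points).** On a regular run, suppose that $w_t\to w^*$, $s_t\to0$ and $r_t\to0$ along a subsequence. Then $w^*$ is a KKT point, and $\mathcal L(w_t;A)\to F(x^*)$ along that subsequence.

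*Proof.* All limits are along the subsequence. From (1) and $r_t\to0$ we get $A^Tz^*=\nabla h(x^*)$ and $Ax^*=y^*$. Since $\pi_t\to-z^*$, (2) and lower semicontinuity give

$$P(y)\ge P(y^*)-\langle z^*,y-y^*\rangle-\tfrac\beta2\|y-y^*\|^2\quad\text{for all }y.$$

Hence $P(y^*)<\infty$ and $-z^*\in\partial P(y^*)$. Taking $y=y^*$ in (2) gives $\limsup P(y_t)\le P(y^*)$. Thus $P(y_t)\to P(y^*)$, which proves the last claim. ∎

### 4.1 Criticality under every sampling regime

**Theorem 1.** Let Assumption 1 hold and let the regime be arbitrary. Almost surely on the event that the run is bounded and regular:

1. $\sum_t(s_t^2+\|r_t\|^2)<\infty$ and $R_t\to0$.
2. Every cluster point $(x^*,y^*,z^*)$ is a KKT point, so $x^*$ is critical for (P).
3. If $\tau_T$ minimizes $s_t+\|r_t\|$ over $T\le t\le2T$, then $R_{\tau_T}\le C(T^{-1/2}+\bar\delta_T)$.

*Proof.* On this event $G_t$ is bounded, so $\sum_te_t$ converges a.s. by Lemma 3. A proper l.s.c. function is bounded below on bounded sets, so $V_t$ is bounded below. Summing (6) gives $\sum_ts_t^2<\infty$. Then (4) and Lemma 3 give $\sum_t\|r_t\|^2<\infty$.

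Parts 1 and 2 now follow from (3) and Lemma 6. Square summability gives $s_{\tau_T}+\|r_{\tau_T}\|=o(T^{-1/2})$, so (3) also gives part 3. ∎

**Remark 1 (Rate).** The index $\tau_T$ is computable without knowing $A$. Under Assumption 2 with $\theta_t=t$, Lemma 4 shows that $R_{\tau_T}$ is of order $N^{-1/2}$ in probability on the above event, where $N=2T$ is the number of samples. No method has a better order in general. Indeed, for $n=1$, $h=0$ and $P$ the indicator of $\{1\}$, the residual is at least $|Ax-1|$, so $1/x$ estimates the mean $A$ to the order of the residual.

**Remark 2 (Finite mean only).** Suppose each $M^i$ is replaced by zero when $\|M^i\|>i/\log^3(e^3+i)$. Then Lemma 3 holds assuming only $\mathbb E\|M\|<\infty$; see Appendix B. So do Theorem 1 and Theorem 2(a) below.

### 4.2 Boundedness for problems with bounded Hessian

**Assumption 3.** $\nabla h$ is $L$-Lipschitz, and a.s. the run is regular with $\beta\sigma\ge4L$.

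By Lemma 2, the second requirement is automatic for the bounded-Hessian oracle.

**Theorem 2.** Let Assumptions 1 and 3 hold.

**(a)** Suppose $F(x)\ge\alpha_0\|x\|^2-\alpha_1$ for all $x$, where $\alpha_0>0$. This holds, for example, when $\operatorname{dom}P$ is bounded. Then for every regime the run is a.s. bounded, and the conclusions of Theorem 1 hold.

**(b)** Suppose $h$ and $P$ are bounded below, Assumption 2 holds, and $\sum_t1/\theta_t<\infty$. Then a.s. $R_t\to0$ and every cluster point of $\{x_t\}$ is critical. If $F$ is also coercive, the run is a.s. bounded.

The obstacle identified in [1] is that the errors grow with the iterates. We divide the errors by an adapted measure of the size of the run, and show that their accumulated effect is negligible relative to that measure.

*Proof.* We pass through three milestones.

**Milestone 1: $V_t$ controls the multipliers.** Let $u_t=A_t^{-1}y_t$, $\hat u_t=A^{-1}y_t$ and $d=x_t-u_t=A_t^{-1}r_t$. Then $\|d\|^2\le\frac4{3\sigma}\|r_t\|^2$. By (1),

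$$\langle z_t,r_t\rangle=\langle A_t^Tz_t,d\rangle\le\langle\nabla h(x_t),d\rangle+\nu s_t\|d\|.$$

The descent lemma, Young's inequality and $L\le\beta\sigma/4$ therefore give

$$h(x_t)-\langle z_t,r_t\rangle\ge h(u_t)-\tfrac L2\|d\|^2-\nu s_t\|d\|\ge h(u_t)-\tfrac{\beta\sigma}4\|d\|^2-\tfrac\kappa2s_t^2.$$

Consequently, using (1) once more for the second bound,

$$V_t\ge h(u_t)+P(y_t)+\tfrac\beta6\|r_t\|^2+\tfrac\kappa2s_t^2,\qquad\|z_t\|^2\le C\big(\|\nabla h(u_t)\|^2+\|r_t\|^2+\kappa s_t^2\big).\tag{7}$$

In case (a), set $a_t=\|z_t\|^2+\beta_t^2\|r_t\|^2+\|x_t\|^2$. We have $\hat u_t-u_t=A^{-1}\delta_tu_t$ and $\|\nabla h(u)\|\le C(1+\|u\|)$. Hence

$$h(u_t)+P(y_t)\ge F(\hat u_t)-o(1)(1+\|u_t\|^2)\ge\tfrac{\alpha_0}2\|u_t\|^2-C.$$

In case (b), set $a_t=\|z_t\|^2+\beta_t^2\|r_t\|^2$, and use $\inf P>-\infty$ together with the standard inequality

$$\|\nabla h(u)\|^2\le2L(h(u)-\inf h).\tag{8}$$

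In both cases (7) yields

$$0\le a_t\le C(V_t+C_1).\tag{9}$$

**Milestone 2: the errors control the size of the run.** On every run, define the adapted nondecreasing process

$$U_t=1+\max_{1\le k\le t}a_k\quad\text{in case (a)},\qquad U_t=1+\max_{1\le k\le t}a_k+\|x_0\|^2+\sum_{k=1}^ts_k^2\quad\text{in case (b)}.$$

Let $S_T=\sum_{t=K}^{T-1}e_t$. Summing (6) gives

$$V_T+c\sum_{t=K+1}^Ts_t^2\le V_K+S_T.\tag{10}$$

Together with (9), this implies

$$U_T\le C\Big(1+\max_{K\le t\le T}|S_t|\Big).\tag{11}$$

**Milestone 3: the errors are negligible.** We claim that a.s. $S_T=o(U_T)$ if $U_T\to\infty$, and that $S_T$ is bounded if $U_T$ is bounded.

In case (a), $\|G_t\|\le U_t$ and $\|x_t\|^2+\|z_t\|^2\le U_t$. Lemma 3, applied to $G_t/U_t$, shows that $\sum_te_t/U_t$ converges a.s. The claim follows from Kronecker's lemma if $U_T\to\infty$, and from Abel's test otherwise.

In case (b), the Cauchy–Schwarz inequality gives

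$$\|x_t\|^2\le(t+1)U_t,\qquad\|G_t\|\le\sqrt{2U_t}\,\|x_t\|\le\sqrt{2(t+1)}\,U_t.\tag{12}$$

By Lemma 4, the partial sums of $\sum_t\langle G_t,\xi_{t+1}\rangle/U_t$ form an $L^2$-bounded martingale. Also by Lemma 4, $\sum_t\|\Delta_{t+1}\|^2(\|x_t\|^2+\|z_t\|^2)/U_t$ has finite expectation. Thus

$$\sum_t\frac{e_t-\langle G_t,b_t\rangle}{U_t}$$

converges a.s., and this part of $S_T$ is handled as in case (a).

For the remaining part, fix $J\ge K$. Insert $\|x_t\|\le\|x_J\|+\sum_{J<k\le t}s_k$ and exchange the order of summation:

$$\sum_{t=J}^{T-1}|\langle G_t,b_t\rangle|\le\sqrt{2U_T}\Big(\|x_J\|\Lambda_J+\sum_{J<k<T}s_k\Lambda_k\Big)\le\sqrt{2U_T}\,\|x_J\|\Lambda_J+\sqrt2\,U_T\Big(\sum_{k>J}\Lambda_k^2\Big)^{1/2}.$$

Lemma 4 gives $\sum_k\Lambda_k^2<\infty$ a.s. The right side is therefore bounded if $U_T$ is. If $U_T\to\infty$, divide by $U_T$, let $T\to\infty$, and then let $J\to\infty$. This proves the claim.

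**Completion of the proof.** If $U_T\to\infty$, Milestone 3 and the monotonicity of $U_T$ make the right side of (11) equal to $o(U_T)$, a contradiction. So $U_T$ and $S_T$ are a.s. bounded. In case (a), this bounds $x_t$, $z_t$ and $y_t=A_tx_t-r_t$.

In case (b), it shows that $z_t$ is bounded and $\sum_ts_t^2<\infty$. Then $r_t\to0$ by (4), and $\|x_t\|=O(\sqrt t)$ by (12). The sequence $\bar\delta_t$ is nonincreasing and a.s. square summable by Lemma 4, so $\bar\delta_t=o(t^{-1/2})$. Hence $R_t\to0$ by (3). Every cluster point of $\{x_t\}$ extends to a cluster point of $\{w_t\}$, and is critical by Lemma 6.

Finally, (10) bounds $V_t$ from above. By (7) and (8), $h(u_t)+P(y_t)$ and $\nabla h(u_t)$ are bounded. Since

$$\hat u_t-u_t=A_t^{-1}r_t-A^{-1}(Ax_t-y_t)\to0,$$

the values $F(\hat u_t)=h(\hat u_t)+P(y_t)$ are bounded too. If $F$ is coercive, $\hat u_t$ is bounded, and hence so are $y_t$ and $x_t$. ∎

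### 4.3 General estimators and convergence of the whole sequence

The next theorem is deterministic. It applies to any matrices $A_t\to A$, including averages of dependent samples and convergent incremental estimators of the kind tested in [1].

**Theorem 3.** Consider a bounded regular run of Algorithm 1 with arbitrary matrices $A_t\to A$.

**(i)** If $\sum_t\|\delta_t\|^2<\infty$, or if $h$ and $P$ are definable, then $R_t\to0$ and every cluster point is a KKT point.

**(ii)** If $h$ and $P$ are definable and $\sum_t\bar\delta_t<\infty$, then $\sum_t\|w_{t+1}-w_t\|<\infty$. In particular, $w_t$ converges to a KKT point.

*Proof.* Let $q_t=(s_{t+1}^2+s_t^2+s_{t-1}^2)^{1/2}$. Let $\eta_t\to0$ be any sequence with $\eta_t\ge\max_{|k-t|\le1}\|\delta_k\|$. By (3), (4) and $y_t=A_tx_t-r_t$,

$$\|r_t\|+R_t+\|w_{t+1}-w_t\|\le C(q_t+\eta_t).\tag{13}$$

Define

$$H(w,s,s')=\mathcal L(w;A)+\big(\kappa+\tfrac{2c}3\big)s^2+\tfrac c3s'^2,\qquad\omega_t=(w_t,s_t,s_{t-1}),\qquad H_t=H(\omega_t).$$

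The function $\mathcal L(\cdot;A_{t+1})$ is obtained from $\mathcal L(\cdot;A)$ by adding

$$\langle\beta(Ax-y)-z,\delta_{t+1}x\rangle+\tfrac\beta2\|\delta_{t+1}x\|^2.$$

This term is $C\eta_t$-Lipschitz on a ball containing the run. Hence (5), (13) and Young's inequality give

$$H_{t+1}\le H_t-\tfrac c3q_t^2+C\eta_t(q_t+\eta_t)\le H_t-\tfrac c6q_t^2+C_2\eta_t^2.\tag{14}$$

Computing the partial subdifferentials of $H$ gives

$$\operatorname{dist}(0,\partial H(\omega_t))\le C(R_t+q_t)\le C(q_t+\eta_t).\tag{15}$$

The values $P(y_t)$ are bounded below by lower semicontinuity, and above by (2) with a fixed $y\in\operatorname{dom}P$. So $H_t$ is bounded.

*Part (i).* Take $\eta_t=\max_{|k-t|\le1}\|\delta_k\|$. By (13) and Lemma 6, it suffices to prove $q_t\to0$. If $\sum_t\|\delta_t\|^2<\infty$, this follows by summing (14).

In the definable case, we first show that $H_t$ converges. Otherwise (D1) provides a noncritical value $f_0$ of $F$ strictly between $\liminf H_t$ and $\limsup H_t$. Then $H_t\le f_0<H_{t+1}$ for infinitely many $t$. Along these indices, (14) gives $q_t\to0$ and $H_t\to f_0$. By (13) and Lemma 6, a cluster point along these indices gives a critical point with $F(x^*)=f_0$, a contradiction. So $H_t$ converges to some $H^*$, and (14) gives $q_t\to0$.

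*Part (ii).* Take $\eta_t=\bar\delta_{t-1}+2^{-t}$, which is positive, decreasing and summable. By part (i) and Lemma 6, the compact cluster set of $\{\omega_t\}$ consists of critical points of $H$ with value $H^*$. Let $\varphi$ be given by (D2), and put

$$E_t=\big(C_2+\tfrac c6\big)\sum_{k\ge t}\eta_k^2,\qquad\Gamma_t=\tfrac12(H_t-H^*+E_t).$$

By (14),

$$\Gamma_t-\Gamma_{t+1}\ge\tfrac c{24}(q_t+\eta_t)^2.\tag{16}$$

Thus $\Gamma_t$ decreases strictly to $0$.

Define $\psi=1/\eta_k$ on $(E_{k+1},E_k]$ for $k\ge K$, and $\psi=0$ elsewhere. This function is integrable, because

$$\int_0^\infty\psi=\big(C_2+\tfrac c6\big)\sum_{k\ge K}\eta_k<\infty.$$

For each large $t$, at least one of $H_t-H^*$ and $E_t$ is at least $\Gamma_t$.

- If $H_t-H^*\ge\Gamma_t$, then (D2), (15) and concavity give $\varphi'\ge1/(C(q_t+\eta_t))$ on $(0,\Gamma_t]$.
- If $E_t\ge\Gamma_t$, then the monotonicity of $\eta_k$ gives $\psi\ge1/\eta_t$ on $(0,\Gamma_t]$.

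In either case, (16) yields

$$q_t+\eta_t\le C\int_{\Gamma_{t+1}}^{\Gamma_t}(\varphi'+\psi).$$

The integrand is integrable near $0$, so $\sum_t(q_t+\eta_t)<\infty$. Now (13) gives finite length. ∎

**Corollary 1.** Let $h,P$ be definable, let Assumption 2 hold, and let $\sum_t\theta_t^{-1/2}<\infty$. Almost surely on the event that the run is bounded and regular, it has finite length and converges to a KKT point. This event has probability one if Assumption 3 holds and either $F$ grows quadratically, or $h,P$ are bounded below and $F$ is coercive.

*Proof.* Lemma 4 gives $\mathbb E\sum_t\bar\delta_t\le2\sqrt v\sum_t\theta_t^{-1/2}<\infty$, so Theorem 3(ii) applies. Since also $\sum_t1/\theta_t<\infty$, Theorem 2 gives the last statement. ∎

## 5 Sharpness of the Conditions

Both examples have $n=1$, $A=1$, affine $h$, $\phi=0$ and $\beta_t\equiv1$. Assumption 3 then holds with $L=\mu=\nu=0$ and $\rho=1/2$.

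The examples also apply to the general oracle. With $\beta_0=1$ and $\epsilon<2^{-9}$, it keeps the penalty equal to $1$ as long as $A_t\ge1/2$, which is the case on the runs used below.

### 5.1 Coercivity alone does not give boundedness

**Proposition 1.** For every $p\in[1,2)$, there is an instance with $h=0$, $P(y)\ge|y|^p$, a two-valued $M$ and a regime $\theta_t=t+\text{const}$, on which $x_t\to\infty$ with positive probability.

*Proof.* Fix an irrational $\lambda>1/(2-p)$. Let $P(y)=y^p$ on $\{k^\lambda:k=1,2,\dots\}$ and $P=\infty$ elsewhere. Let $M^i=1+\lambda(3\chi_i-1)$, where the $\chi_i$ are independent Bernoulli variables with mean $1/3$. With $k_t=\sum_{i\le\theta_t}\chi_i$,

$$A_t=1+\lambda(3k_t/\theta_t-1)\ne0.$$

Take $z_0=0$. Then (1) gives $z_t=r_t=0$, so $x_t=y_t/A_t$ and $y_{t+1}\in\operatorname{prox}_P(A_{t+1}x_t)$.

When $y$ moves from $k^\lambda$ to $(k+1)^\lambda$, the change in $P(y)+\frac12(y-a)^2$ has the sign of $\gamma_k-a$, where

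$$\gamma_k=\frac{k^\lambda+(k+1)^\lambda}2+\frac{(k+1)^{p\lambda}-k^{p\lambda}}{(k+1)^\lambda-k^\lambda}.$$

The sequence $\gamma_k$ increases, by convexity of $y^p$. Its second term is $O(k^{\lambda(p-1)})=o(k^{\lambda-1})$. Hence

$$\gamma_{k+i}=k^\lambda+\lambda k^{\lambda-1}\big(i+\tfrac12+o(1)\big),\qquad i=-1,0,1.$$

So for large $k$, $\chi\in\{0,1\}$ and $|\zeta-\chi|\le2/5$,

$$\operatorname{prox}_P(k^\lambda+\lambda k^{\lambda-1}\zeta)=\{(k+\chi)^\lambda\}.\tag{17}$$

Suppose $y_t=k_t^\lambda$ and $\theta_{t+1}=\theta_t+1$. Then $A_{t+1}x_t=k_t^\lambda+\lambda k_t^{\lambda-1}\zeta_t$, where

$$\zeta_t=\frac{k_t}{\theta_t+1}\cdot\frac{M^{\theta_t+1}-A_t}{\lambda A_t}.$$

As $\theta_t\to\infty$ and $k_t/\theta_t\to1/3$, we have $\zeta_t-\chi_{\theta_t+1}\to-1/3$. By (17), there is therefore a constant $\eta>0$ with the following property: if $\theta_t\ge1/\eta$, $|k_t/\theta_t-1/3|\le\eta$ and $y_t=k_t^\lambda$, then $A_t\ge1/2$ and $y_{t+1}=k_{t+1}^\lambda$.

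For a large integer $j$, choose $\theta_t=t+3j-1$ and $x_0=j^\lambda$. Consider the event

$$\{k_1=j\}\cap\{|k_t/\theta_t-1/3|\le\eta\text{ for all }t\}.$$

Given $k_1=j$, the process $W_l=k_{l+1}-\theta_{l+1}/3$ is a centered random walk from $0$ whose law does not depend on $j$. By the strong law, $\sup_l|W_l|/(3j+l)\to0$ in probability as $j\to\infty$. So the event has positive probability for large $j$.

On this event, $A_1=1$ and $y_1=j^\lambda$ by (17). Induction gives $y_t=k_t^\lambda\to\infty$, and so $x_t\to\infty$. ∎

### 5.2 The threshold for convergence

**Proposition 2.** Let $h(x)=x$. Let $P(y)=-y$ on $[-1,1]$ and $P=\infty$ elsewhere. Let $M$ equal $1/2$ or $3/2$ with equal probabilities. For every initial point, the run is a.s. bounded, and:

**(i)** If $\sum_t\theta_t^{-1/2}=\infty$, then $\sum_ts_t=\infty$ a.s.

**(ii)** If $\sum_tt/\theta_t=\infty$, then a.s. $\{x_t\}$ does not converge.

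The data are convex and semialgebraic, and $M$ is bounded. Thus convergence can fail under the sub-Gaussian regime of [1] whenever its exponent $1+\epsilon$ is at most $2$.

*Proof.* Boundedness follows from Theorem 2(a). For $t\ge1$, (1) gives $z_t=1/A_t$. The point $y_{t+1}$ is the projection of $A_{t+1}x_t+1-z_t$ onto $[-1,1]$, and $A_{t+1}x_{t+1}=y_{t+1}+z_t-z_{t+1}$. With $d_t=\delta_t/A_t^2$, it follows that

$$y_{t+1}<1\ \Rightarrow\ x_{t+1}-x_t\ge d_{t+1},\qquad y_{t+1}>-1\ \Rightarrow\ x_{t+1}-x_t\le d_{t+1}.$$

Since $A_t\to1$ a.s., convergence of $x_t$ implies convergence of $y_t$. In that case there is a sign $\varsigma\in\{-1,1\}$ such that

$$\varsigma(x_t-x_{t-1})\ge\varsigma d_t\quad\text{for all large }t.\tag{18}$$

We treat each of the two signs as fixed, and use two standard facts. First, a linear combination $Z$ of independent symmetric signs with variance $\Sigma^2$ satisfies $\mathbb EZ^4\le3\Sigma^4$. The Paley–Zygmund inequality and symmetry then give

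$$\mathbb P(\varsigma Z\ge\Sigma/2)\ge3/32.\tag{19}$$

Second, a finite permutation of the samples changes only finitely many $\delta_t$. By the Hewitt–Savage law, tail events of $\{\delta_t\}$ therefore have probability $0$ or $1$.

*Part (i).* Put $Z_T=\sum_{t\le T}(\varsigma\delta_t)^+$ and $m_T=\sum_{t\le T}\theta_t^{-1/2}$. Since $\delta_t$ has variance $1/(4\theta_t)$, (19) and Minkowski's inequality give

$$\mathbb EZ_T\ge\tfrac3{128}m_T,\qquad\mathbb EZ_T^2\le\tfrac14m_T^2.$$

By Paley–Zygmund, $\mathbb P(Z_T\ge\mathbb EZ_T/2)$ is bounded away from $0$. Hence $\sum_t(\varsigma\delta_t)^+=\infty$ with positive probability, and therefore a.s. Finite length would imply (18), and so $s_t\ge\frac49(\varsigma\delta_t)^+$ for large $t$. This is a contradiction.

*Part (ii).* The covariance of $\delta_t$ and $\delta_k$ is $1/(4\theta_{\max(t,k)})$. Thus $\sum_{j=1}^l\delta_{T+j}$ has variance

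$$\Sigma^2=\frac14\sum_{j=1}^l\frac{2j-1}{\theta_{T+j}}.$$

For each $T$, the hypothesis lets us choose $l$ with $\Sigma\ge1$. Monotonicity of $\theta_t$ gives $\big(\sum_{j\le l}1/\theta_{T+j}\big)^2\le4\Sigma^2/\theta_{T+1}$. Since $|d_t-\delta_t|\le6\delta_t^2$,

$$\mathbb E\sum_{j\le l}|d_{T+j}-\delta_{T+j}|\le3\Sigma\,\theta_{T+1}^{-1/2}.$$

Markov's inequality and (19) now give

$$\mathbb P\Big(\varsigma\sum_{j\le l}d_{T+j}\ge\tfrac14\Big)\ge\tfrac3{32}-12\,\theta_{T+1}^{-1/2}.$$

So the tail event $\{\limsup_T\sup_l\varsigma\sum_{j\le l}d_{T+j}\ge1/4\}$ has positive probability, and hence probability one. On this event, (18) is incompatible with $\{x_t\}$ being Cauchy. ∎

## 6 Conclusion

For finite variance and $\theta_t$ of order $t^\alpha$, the three guarantees for ISAD have different thresholds:

| Guarantee | Holds in general exactly for |
|---|---|
| Criticality of the cluster points of bounded runs | $\alpha>0$ |
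| Convergence of bounded runs for definable data | $\alpha>2$ |

Between these, boundedness under the coercivity hypotheses of Theorem 2(b) holds for every $\alpha>1$ and can fail at $\alpha=1$.

We have not decided boundedness for regimes such as $t\log t$. Convergence without finite length is also undecided for regimes satisfying both $\sum_tt/\theta_t<\infty$ and $\sum_t\theta_t^{-1/2}=\infty$. Nor do we know whether the $\log\log$ factor in Assumption 1 is needed for the plain sample mean and nondefinable data. All our results keep the rank assumption of [1].

## Appendix A: Mathematical Ingredients Proofs

*Proof of Lemma 2.* Consider the general oracle. The Hessians of $h$ and $\phi$ are bounded on a ball containing $\{x_t\}$, so $\mu_t$ and $\nu_t$ increase to finite limits $\mu$ and $\nu$. Taylor's formula at the critical point $x_{t+1}$ gives $\rho_t\ge\beta_t\sigma_{t+1}-C$.

Infinitely many doublings would force $\beta_t\to\infty$, and the doubling condition would then fail for all large $t$. So $\beta_t$ is eventually a constant $\beta$. From then on the doubling condition fails, and Definition 2 holds with $\rho=16(\mu^2+\nu^2+\epsilon)/(\beta\sigma)$.

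For the bounded-Hessian oracle, $\sigma_t\to\sigma>0$ implies that any sufficiently late reset is the last one. In the limit, $Q(\beta\sigma)\ge1+\epsilon/2$. Since $Q(4L)=1/2$, we get $\beta\sigma>4L$.

Take $\mu=L$ and $\nu=2L$. The function $g_t$ is strongly convex with modulus $\beta\sigma_{t+1}+L$, and

$$\beta\sigma_{t+1}+L\ \to\ \beta\sigma+L>\frac{40L^2}{\beta\sigma}=\frac{8(\mu^2+\nu^2)}{\beta\sigma}.$$

So a suitable $\rho$ exists. ∎

## Appendix B: Sampling Mechanism Proofs

*Proof of Lemma 3.* The strong law gives $A_t\to A$. We show that the sample mean is an $L^2$-bounded martingale plus a process of a.s. finite total variation.

For any sequence $a_i$ with averages $\bar a_m=\frac1m\sum_{i\le m}a_i$,

$$\bar a_{m+1}-\bar a_m=\frac{a_{m+1}-\bar a_m}{m+1}=\frac1{m(m+1)}\sum_{i\le m}i(a_{i+1}-a_i).$$

Summing over $m$ gives

$$\sum_m\|\bar a_{m+1}-\bar a_m\|\le\min\Big\{2\sum_i\frac{\|a_i\|}i,\ \sum_i\|a_{i+1}-a_i\|\Big\}.\tag{20}$$

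The levels $\ell_i=i/\log^3(e^3+i)$ increase to infinity. Write $M^i=X_i+Y_i+Z_i$, where

$$Z_i=\mathbb E\big[M\mathbf 1_{\{\|M\|\le\ell_i\}}\big],\qquad Y_i=M^i\mathbf 1_{\{\|M^i\|>\ell_i\}},\qquad X_i=M^i\mathbf 1_{\{\|M^i\|\le\ell_i\}}-Z_i.$$

*The truncated means.* We have $\sum_i\|Z_{i+1}-Z_i\|\le\mathbb E\|M\|$. By (20), $\bar Z_m$ has finite variation.

*The large values.* In this step $C$ is an absolute constant. If $\ell_i<u$, then $i\le Cu^2$, and hence $i<u\log^3(e^3+i)\le Cu\log^3(e^3+u)$. It follows that

$$\sum_{i:\ \ell_i<u\le i}\frac1i\le C\log\log(e^3+u).$$

By Assumption 1, $\sum_i\|Y_i\|\mathbf 1_{\{\|M^i\|\le i\}}/i$ has finite expectation. By Borel–Cantelli, a.s. $\|M^i\|\le i$ for all large $i$. Thus $\sum_i\|Y_i\|/i<\infty$ a.s., and $\bar Y_m$ has finite variation by (20).

*The centered part.* The $X_i$ are independent and centered, with $\mathbb E\|X_i\|^2\le\ell_i\mathbb E\|M\|$. We have

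$$\bar X_m=N_m-\sum_{j<m}\frac{\bar X_j}{j+1},\qquad N_m=\sum_{i\le m}\frac{X_i}i.$$

The martingale $N_m$ is $L^2$-bounded, since $\sum_i\ell_i/i^2<\infty$. Also,

$$\mathbb E\|\bar X_j\|\le\big(\ell_j\mathbb E\|M\|/j\big)^{1/2}=O\big(\log^{-3/2}(e^3+j)\big),$$

so $\sum_j\|\bar X_j\|/(j+1)<\infty$ a.s.

Combining the three parts,

$$\Delta_{t+1}=(N_{\theta_{t+1}}-N_{\theta_t})+\Delta'_{t+1},\qquad\sum_t\|\Delta'_{t+1}\|<\infty\ \text{ a.s.}$$

The first terms are martingale differences with summable second moments. Hence $\sum_t\|\Delta_{t+1}\|^2<\infty$ a.s.

For each integer $k$, the partial sums of

$$\sum_t\mathbf 1_{\{\|G_t\|\le k\}}\langle G_t,N_{\theta_{t+1}}-N_{\theta_t}\rangle$$

form an $L^2$-bounded martingale, so they converge a.s. Taking the union over $k$ of the events $\{\sup_t\|G_t\|\le k\}$ proves the last assertion. ∎

For Remark 2, the terms $Y_i$ are absent, and the rest of this proof uses only $\mathbb E\|M\|<\infty$. The modified estimator is consistent, because $\bar Z_m\to A$ and, by Kronecker's lemma, $\bar X_m\to0$.

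*Proof of Lemma 4.* Centered sample means form a reversed martingale, and $\mathbb E\|\delta_t\|^2=v/\theta_t$. Doob's maximal inequality gives the first bound.

For the second,

$$(\mathbb E\|b_t\|^2)^{1/2}=\Big(1-\frac{\theta_t}{\theta_{t+1}}\Big)\sqrt{\frac v{\theta_t}}\le2\sqrt v\,\big(\theta_t^{-1/2}-\theta_{t+1}^{-1/2}\big).$$

Minkowski's inequality and telescoping give $\mathbb E\Lambda_t^2\le4v/\theta_t$.

Finally, $\xi_{t+1}$ and $b_t$ are orthogonal in $L^2$, and $\mathbb E\|\xi_{t+1}\|^2=v(\theta_{t+1}-\theta_t)/\theta_{t+1}^2$. Therefore

$$\mathbb E\|\xi_{t+1}\|^2\le\mathbb E\|\Delta_{t+1}\|^2=v\Big(\frac1{\theta_t}-\frac1{\theta_{t+1}}\Big).$$

Multiplying by $t$, summing, and exchanging the order of summation gives the last claim. ∎

## References

1. D. Greenstein, N. Hallak. An augmented Lagrangian approach to composite problems with a random linear operator. arXiv:2305.01055.
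2. G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25 (2015).
3. R. I. Boţ, D.-K. Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. *Math. Oper. Res.* 45 (2020).
4. J. Bolte, S. Sabach, M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Math. Oper. Res.* 43 (2018).
5. Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78 (2019).
6. N. S. Aybat, H. Ahmadi, U. V. Shanbhag. On the analysis of inexact augmented Lagrangian schemes for misspecified conic convex programs. arXiv:1608.01879.
7. R. Huang, J. Zhang, A. Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607.
8. J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for matrix factorization and sparse coding. *J. Mach. Learn. Res.* 11 (2010).
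9. D. Li, Y. Qi, A. Rosalsky. A refinement of the Kolmogorov–Marcinkiewicz–Zygmund strong law of large numbers. *J. Theoret. Probab.* 24 (2011).
10. T. Sun, H. Jiang, L. Cheng, W. Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072.
11. J. Qiu, B. Ma, X. Li, A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273.
12. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20 (2020).
13. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18 (2007).
14. H. Attouch, J. Bolte, P. Redont, A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.* 35 (2010).
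15. J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146 (2014).
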